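# A Short Convergence Proof for Federated Learning with Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing-based federated learning (SAFL) lets each device mix its local model with the server average at random. The main theorem of Nguyen, Kim, and Shim bounds the mean squared error (MSE) of SAFL by a geometrically decaying term plus a noise term. We show that this bound is false as printed, whichever mixing parameters are chosen, so it cannot be proved at its stated strength. We then give a short proof of a corrected theorem, which has the same assumptions and the same decaying term and covers the whole original range of learning rates. Only the noise term changes. For equal noise levels, condition number at least two, and at least two local iterations, the new noise term is optimal up to an absolute constant. The $\mathcal O(1/t)$ guarantee claimed for SAFL follows at full strength.

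## I. Introduction

In federated learning (FL), many devices train one model while keeping their data private. The standard technique, federated averaging (FedAvg) [2], alternates local stochastic gradient steps with averaging at a server. Nguyen, Kim, and Shim [1] proposed SAFL, in which a device may keep a random part of its own model when the average arrives.

Their main result [1, Theorem III.1] concerns $n$ devices with weights $\eta_k$ and gradient variances at most $\sigma_k^2$. The risks are $\mu$-strongly convex and $\lambda$-smooth, with a common minimizer $\mathbf w_*$. Let $\alpha$ be the learning rate, $q$ the largest number of local iterations, and $\zeta$ the largest initial MSE. Put

$$
\rho=1-\alpha\mu,\quad S_1=\sum_k\eta_k\sigma_k^2,\quad S_2=\sum_k\eta_k^2\sigma_k^2,\quad \theta(x)=\frac{1-\rho^{2q}}{1-x\rho^{2q}} .
$$

The claim is that, for $\alpha<1/(2\lambda-\mu)$, the averaged model satisfies

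$$
E\|\widehat{\mathbf w}_t-\mathbf w_*\|_2^2\le\rho^{2t}\zeta+\frac{\alpha}{\mu}\,\theta(e^{-c})\,S_2, \tag{1}
$$

where $c=(1-p(1-\epsilon^2))(1-\alpha(2\lambda-\mu))^2/\rho^2\ge0$ for some mixing parameters $p$ and $\epsilon$.

A simple example shows that (1) is false. Give each of $n$ equally weighted devices two samples, with losses $F(w)\pm10\pi w$, where

$$
F(w)=w^2+w-\sin w .
$$

Then $w_*=0$, $\mu=1$, and $\lambda=3$. Start every device at $0$, take $\alpha=1/10$, and communicate at every second iteration. For every $p$ and $\epsilon$, we have (see Appendix A)

$$
E[\widehat w_2]=-\tfrac15,\qquad\text{so that}\qquad E|\widehat w_2-w_*|^2\ge\tfrac1{25}. \tag{2}
$$

The right-hand side of (1) is at most $10\pi^2/n$, which is below $1/25$ for $n\ge2500$. Since $n$ is arbitrary, no constant factor repairs (1).

The cause is the known bias of local iterations on nonquadratic functions, which averaging does not remove [3], [4]. The example also contradicts [1, Lemma III.9], which would give $E[\widehat w_2]=0$. In addition, the proof in [1] bounds $E\langle\mathbf a,\mathbf b\rangle$ by $\|E\mathbf a\|_2\|E\mathbf b\|_2$ for the errors of two devices, which is invalid once communication has correlated them.

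Our aim is therefore a simple proof of a valid replacement for (1). The key idea is to subtract from the local models the gradient noise that communication has not yet removed. This noise obeys a linear recursion and is uncorrelated across devices. What remains satisfies a one-step contraction inequality. Auxiliary sequences are familiar from perturbed iterate analysis [5], [6], and subtracting a linear noise process is a standard device for stochastic differential equations (see, e.g., [7]). Our contribution is a choice of process that fits the random mixing of SAFL.

Our results are as follows.

- We prove a corrected form of (1) for all mixing parameters (Section III). The proof needs no estimate of the means, the correlations, or the consensus error of the local models, and no tuning of $p$ and $\epsilon$.
- We recover the $\mathcal O(1/t)$ bound of [1, Corollary III.3], with a constant that is no larger (Section III).
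- We prove a matching lower bound, which shows that the change in the noise term is necessary (Section IV).

We write $\|\cdot\|_2$ for the Euclidean norm and $\odot$ for the entrywise product, and we put $\ell=\lambda-\mu$ and $0^0=1$. Statement numbers in [1] refer to its arXiv version.

## II. The SAFL Algorithm

As in the analysis of [1], we fix weights $\eta_k\ge0$ with $\sum_k\eta_k=1$ and a deterministic communication schedule $\delta_t\in\{0,1\}$ common to the devices. Any $q$ consecutive iterations include one with $\delta_t=1$.

At iteration $t\ge1$, device $k$ draws a uniform sample $A_t^{(k)}$ from its dataset, and the models are updated by

$$
\begin{aligned}
\mathbf z_t^{(k)}&=\mathbf w_{t-1}^{(k)}-\alpha\nabla F_k(\mathbf w_{t-1}^{(k)};A_t^{(k)}),\\
\mathbf w_t^{(k)}&=\bar{\mathbf z}_t+(\mathbf 1-\delta_t\mathbf u_t^{(k)})\odot(\mathbf z_t^{(k)}-\bar{\mathbf z}_t),
\end{aligned} \tag{3}
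$$

where $\bar{\mathbf z}_t=\sum_k\eta_k\mathbf z_t^{(k)}$. Each entry of the mask $\mathbf u_t^{(k)}$ equals $\epsilon\in[0,1]$ with probability $p_t$ and equals $1$ otherwise. All samples and masks are mutually independent and independent of the initial models. The output is $\widehat{\mathbf w}_t=\sum_k\eta_k\mathbf w_t^{(k)}$.

We assume only that $p_t\le p\le1$ for all $t$. This covers both a constant probability and the annealing schedule $p_t=e^{-t/L}$ of [1]. We put

$$
\gamma=p(1-\epsilon)^2 ,
$$

so that FedAvg is the case $\gamma=0$.

Let $E_u$ denote expectation over the masks of the current iteration. Since these masks have the same mean at every device,

$$
E_u[\widehat{\mathbf w}_t]=\bar{\mathbf z}_t. \tag{4}
$$

## III. Convergence Analysis of SAFL

Let $F_k(\mathbf w)$ be the average of the sample losses of device $k$. We use the assumptions of [1], with $\mu>0$ as (1) requires.

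- **A1.** $F_k\ge0$ and $F_k(\mathbf w_*)=0$ for every $k$.
- **A2.** $\mu\mathbf I\preceq\nabla^2F_k\preceq\lambda\mathbf I$ for every $k$.
- **A3.** Given the current model $\mathbf w$, the gradient noise satisfies $E\|\nabla F_k(\mathbf w;A_t^{(k)})-\nabla F_k(\mathbf w)\|_2^2\le\sigma_k^2$.

**Theorem III.1.** *Assume A1–A3 and $0<\alpha\le1/\lambda$, and let $\zeta=\max_kE\|\mathbf w_0^{(k)}-\mathbf w_*\|_2^2$. Then, for all $t\ge0$,*

$$
E\|\widehat{\mathbf w}_t-\mathbf w_*\|_2^2\le\rho^{2t}\zeta+\frac{\alpha}{\mu(2-\alpha\mu)}\min\Big\{S_1,\ (1+4\gamma)S_2+\frac{\ell}{2\mu}\,\theta(\gamma)\,S_1\Big\}. \tag{5}
$$

**Remark III.2.** The range $\alpha<1/(2\lambda-\mu)$ of (1) lies inside $\alpha\le1/\lambda$. In the original range,

$$
e^{-c}\ge1-c\ge p(1-\epsilon^2)\ge\gamma,
$$

so (5) also holds with $\theta(e^{-c})$ in place of $\theta(\gamma)$. Thus the factor in (1) does occur, but it multiplies a separate term caused by the local iterations.

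For decreasing learning rates, the conclusion of [1] needs no correction.

**Corollary III.3.** *Assume A1–A3. Let iteration $t\ge1$ use $\alpha_t=\alpha_0/(t+1)\le1/\lambda$, where $2-\sqrt2<\mu\alpha_0<2+\sqrt2$. Then*

$$
E\|\widehat{\mathbf w}_t-\mathbf w_*\|_2^2\le\frac{C}{t+1},\qquad C=\max\Big\{\zeta,\ \frac{\alpha_0^2S_1}{2-(2-\mu\alpha_0)^2}\Big\}.
$$

*Proof.* See Appendix D. ∎

The constant in [1, Corollary III.3] has $2\max_k\sigma_k^2$ in place of $S_1$. In particular, $\mathcal O(1/\xi)$ iterations suffice for an MSE of $\xi$, as announced there.

**Remark III.4.** For $\gamma<1$, Bernoulli's inequality gives

$$
\frac{\ell}{2\mu}\,\theta(\gamma)\le\frac{\alpha\ell q}{1-\gamma}. \tag{6}
$$

With $\eta_k=1/n$ we have $S_2=S_1/n$, so the noise term in (5) is $\mathcal O(\alpha/n+\alpha^2q)$.

Under the annealing schedule, we may apply the theorem from a late iteration onward, which makes $\gamma$ arbitrarily small. The limiting MSE is then at most $\alpha(S_2+\alpha\ell qS_1)/(\mu(2-\alpha\mu))$. For equal weights, this gives the limiting bound $\alpha S_1/(n\mu)$ of [1, Remark III.4] whenever $\alpha(\mu+nq\ell)\le1$.

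**Remark III.5.** The closest earlier bound we know is [8, Theorem 1]. For FedAvg with identical data and $\alpha\le1/(4\lambda)$, it reads

$$
\rho^t\zeta+\frac{\alpha\sigma^2}{n\mu}+\frac{2\lambda\alpha^2(q-1)\sigma^2}{\mu}.
$$

Different risks and random mixing are treated in [9]. There the mixing matrices are symmetric and doubly stochastic, which those of SAFL need not be, and the guaranteed transient rate deteriorates with $q$. Both proofs bound the consensus error of the actual iterates. We use neither result.

*Proof of Theorem III.1.* We first write (3) in operator form and then derive one scalar recursion for each entry of the minimum.

Translate so that $\mathbf w_*=\mathbf 0$, and discard devices of weight zero. For stacks $\mathbf X=(\mathbf x^{(k)})_k$ of device vectors, use the inner product whose norm is

$$
\|\mathbf X\|^2=\sum_k\eta_k\|\mathbf x^{(k)}\|_2^2 .
$$

Let $J$ replace every block by the weighted average of the blocks, and let $P=I-J$. These are complementary orthogonal projections. Let $\mathbf W_t$, $\mathbf Z_t$, and $\mathbf N_t$ be the stacks of the $\mathbf w_t^{(k)}$, the $\mathbf z_t^{(k)}$, and the gradient noises. The MSE is $E\|J\mathbf W_t\|^2$.

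By A1, $\nabla F_k(\mathbf 0)=\mathbf 0$, so $\nabla F_k(\mathbf w)=\big(\int_0^1\nabla^2F_k(x\mathbf w)\,dx\big)\mathbf w$. Hence (3) becomes

$$
\mathbf Z_t=(\rho I-\alpha B_t)\mathbf W_{t-1}-\alpha\mathbf N_t,\qquad \mathbf W_t=J\mathbf Z_t+V_tP\mathbf Z_t. \tag{7}
$$

The terms of (7) have the following properties.

- The operator $B_t$ is self-adjoint and determined by $\mathbf W_{t-1}$. By A2, $0\preceq B_t\preceq\ell I$. The condition $\alpha\le1/\lambda$ says that $\alpha\ell\le\rho$.
- Given the past, the blocks of $\mathbf N_t$ are independent and centered. By A3, $E\|\mathbf N_t\|^2\le S_1$ and $E\|J\mathbf N_t\|^2\le S_2$.
- The operator $V_t$ multiplies block $k$ entrywise by $\mathbf 1-\delta_t\mathbf u_t^{(k)}$. Its entries have a common mean and a common second moment $\gamma_t$. We have $\gamma_t=1$ if $\delta_t=0$, and $\gamma_t=p_t(1-\epsilon)^2\le\gamma$ if $\delta_t=1$.

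*The first entry.* Since $E_uV_t$ is a multiple of $I$, the cross term in $E_u\|\mathbf W_t\|^2$ vanishes. Therefore

$$
E\|\mathbf W_t\|^2=E\|J\mathbf Z_t\|^2+\gamma_tE\|P\mathbf Z_t\|^2\le E\|\mathbf Z_t\|^2\le\rho^2E\|\mathbf W_{t-1}\|^2+\alpha^2S_1. \tag{8}
$$

(The first inequality also appears in [1, Appendix F].) Iterating (8) and using $1-\rho^2=\alpha\mu(2-\alpha\mu)$ proves (5) with the entry $S_1$.

*The second entry.* Define the noise that communication has not yet removed by

$$
\mathbf Y_0=\mathbf 0,\qquad \widetilde{\mathbf Y}_t=\rho\mathbf Y_{t-1}-\alpha\mathbf N_t,\qquad \mathbf Y_t=V_t\widetilde{\mathbf Y}_t,
$$

and subtract its centered part from the models:

$$
\widetilde{\mathbf R}_t=\mathbf Z_t-P\widetilde{\mathbf Y}_t,\qquad \mathbf R_t=\mathbf W_t-P\mathbf Y_t .
$$

Since $J\mathbf R_t=J\mathbf W_t$, the MSE is at most $E\|\mathbf R_t\|^2$.

For each device,

$$
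E\|\widetilde{\mathbf y}_t^{(k)}\|_2^2\le\rho^2E\|\mathbf y_{t-1}^{(k)}\|_2^2+\alpha^2\sigma_k^2,\qquad E\|\mathbf y_t^{(k)}\|_2^2=\gamma_tE\|\widetilde{\mathbf y}_t^{(k)}\|_2^2. \tag{9}
$$

Any $q$ consecutive factors $\gamma_t$ have product at most $\gamma$. Thus

$$
E\|\mathbf Y_t\|^2\le\alpha^2S_1\sum_{j\ge0}\rho^{2j}\gamma^{\lfloor j/q\rfloor}=\frac{\alpha^2\theta(\gamma)S_1}{1-\rho^2}. \tag{10}
$$

Put $a_t=\sum_k\eta_k^2E\|\mathbf y_t^{(k)}\|_2^2$, and define $\widetilde a_t$ in the same way from $\widetilde{\mathbf Y}_t$. By (9),

$$
\widetilde a_t\le\rho^2a_{t-1}+\alpha^2S_2,\qquad a_t=\gamma_t\widetilde a_t .
$$

The next two lemmas treat the local step and the communication step.

**Lemma III.6.** $E\|\widetilde{\mathbf R}_t\|^2\le\rho^2E\|\mathbf R_{t-1}\|^2+\alpha^2S_2+\rho\alpha\ell\,E\|\mathbf Y_{t-1}\|^2$.

*Proof.* See Appendix B. ∎

**Lemma III.7.** $E\|\mathbf R_t\|^2+4\gamma a_t\le E\|\widetilde{\mathbf R}_t\|^2+4\gamma\widetilde a_t$.

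*Proof.* See Appendix C. ∎

Let $\Phi_t=E\|\mathbf R_t\|^2+4\gamma a_t$. Combining the two lemmas with (10) and $\rho\alpha/(1-\rho^2)\le1/(2\mu)$ gives

$$
\Phi_t\le\rho^2\Phi_{t-1}+\alpha^2\Big((1+4\gamma)S_2+\frac{\ell}{2\mu}\,\theta(\gamma)\,S_1\Big).
$$

Since $\Phi_0\le\zeta$, iterating this inequality proves (5) with the second entry. ∎

## IV. Tightness of the MSE Bound

First take $F_k(w)=\mu w^2/2$, with sample losses $F_k(w)\pm\sigma_kw$, and start every device at $\sqrt\zeta$. By (4) and Jensen's inequality,

$$
E\widehat w_t^2\ge E\bar z_t^2=\rho^2E\widehat w_{t-1}^2+\alpha^2S_2 .
$$

It follows that

$$
E\widehat w_t^2\ge\rho^{2t}\zeta+(1-\rho^{2t})\frac{\alpha S_2}{\mu(2-\alpha\mu)}. \tag{11}
$$

Thus the decaying term in (5) cannot be improved.

Inequality (11) also refutes (1) in a second way. For fixed $q$, $p$, and $\epsilon$ with $p(1-\epsilon^2)<1$, we have $\theta(e^{-c})\to0$ as $\alpha\to0$. When $S_2>0$, however, (1) and (11) together would force $\theta(e^{-c})\ge1/2$.

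The next theorem shows that the rest of the noise term in (5) is needed as well.

**Theorem IV.1.** *Let $\lambda\ge2\mu$, $0<\alpha\le1/\lambda$, $q\ge2$, $p_t=p$, and $\sigma_k=\sigma>0$. Let communication occur exactly at the multiples of $q$. Put*

$$
\mathcal B=\frac{\alpha\sigma^2}{\mu}\min\Big\{1,\ \sum_k\eta_k^2+\frac{\alpha\ell q}{1-\gamma}\Big\},
$$

*with $1/0=\infty$. Then*

$$
10^{-5}\,\mathcal B\le\sup\ \limsup_{t\to\infty}E\|\widehat{\mathbf w}_t-\mathbf w_*\|_2^2\le5\,\mathcal B,
$$

*where the supremum is over all problems satisfying A1–A3 with $\zeta<\infty$.*

*Proof.* See Appendix E. ∎

The lower bound uses a smoothed piecewise quadratic function, an idea taken from [3], [4]. We combine it with noise consisting of rare large jumps.

## V. Conclusion

The MSE bound (1) for SAFL is false, because local iterations create a bias that does not vanish as the number of devices grows. We proved a corrected bound under the original assumptions by subtracting one linear noise process and iterating a scalar inequality. The geometric rate and the $\mathcal O(1/t)$ guarantee are unchanged, and the corrected noise term is tight up to an absolute constant in the setting of Theorem IV.1.

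## Appendix A: Proof of (2)

We have $F(0)=F'(0)=0$ and $F''(w)=2+\sin w\in[1,3]$. Hence the risk $F$ satisfies A1 and A2, and A3 holds with $\sigma_k=10\pi$. Also $\zeta=0$ and $\alpha=1/10<1/5=1/(2\lambda-\mu)$.

There is no communication at $t=1$, so $w_1^{(k)}=\pm\pi$ with equal probabilities. Since $F'(\pm\pi)=2\pm2\pi$,

$$
Ez_2^{(k)}=Ew_1^{(k)}-\tfrac1{10}EF'(w_1^{(k)})=-\tfrac15 .
$$

By (4), $E\widehat w_2=-1/5$ for every $p$ and $\epsilon$. ∎

## Appendix B: Proof of Lemma III.6

Write $B=B_t$, $\mathbf W=\mathbf W_{t-1}$, and $\mathbf X=P\mathbf Y_{t-1}$, so that $\mathbf R_{t-1}=\mathbf W-\mathbf X$. By (7),

$$
\widetilde{\mathbf R}_t=(\rho\mathbf R_{t-1}-\alpha B\mathbf W)-\alpha J\mathbf N_t .
$$

The last term is conditionally centered and adds at most $\alpha^2S_2$ to the second moment. For the first term,

$$
\begin{aligned}
\|\rho\mathbf R_{t-1}-\alpha B\mathbf W\|^2-\rho^2\|\mathbf R_{t-1}\|^2
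&=\alpha^2\|B\mathbf W\|^2-2\rho\alpha\langle B\mathbf W,\mathbf W-\mathbf X\rangle\\
&\overset{(a)}{\le}\rho\alpha\big(2\langle B\mathbf W,\mathbf X\rangle-\langle B\mathbf W,\mathbf W\rangle\big)\\
&\overset{(b)}{\le}\rho\alpha\langle B\mathbf X,\mathbf X\rangle\\
&\le\rho\alpha\ell\|\mathbf Y_{t-1}\|^2,
\end{aligned}
$$

where (a) uses $\alpha B^2\preceq\alpha\ell B\preceq\rho B$ and (b) uses $\langle B(\mathbf W-\mathbf X),\mathbf W-\mathbf X\rangle\ge0$. ∎

## Appendix C: Proof of Lemma III.7

If $\delta_t=0$, the two sides are equal. Otherwise, write $V_t=bI+D$, where the entries of $D$ are centered. Their variance $s^2$ satisfies

$$
s^2=\gamma_t(1-p_t)\le\gamma(1-\gamma_t),\qquad b^2+2s^2=\gamma_t+s^2\le1 .
$$

Substituting $P\mathbf Z_t=P\widetilde{\mathbf R}_t+P\widetilde{\mathbf Y}_t$ into $\mathbf R_t=J\mathbf Z_t+V_tP\mathbf Z_t-PV_t\widetilde{\mathbf Y}_t$ gives

$$
\mathbf R_t=(J+bP)\widetilde{\mathbf R}_t+D(P\widetilde{\mathbf R}_t-J\widetilde{\mathbf Y}_t)+JD\widetilde{\mathbf Y}_t .
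$$

The last two terms have mean zero under $E_u$. Apply $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ to their sum. Since the masks of different devices are independent,

$$
E_u\|\mathbf R_t\|^2\le\|J\widetilde{\mathbf R}_t\|^2+(b^2+2s^2)\|P\widetilde{\mathbf R}_t\|^2+2s^2\|J\widetilde{\mathbf Y}_t\|^2+2s^2\sum_k\eta_k^2\|\widetilde{\mathbf y}_t^{(k)}\|_2^2 .
$$

For $i\ne k$, the quantity $E\langle\mathbf y^{(i)},\mathbf y^{(k)}\rangle$ starts at zero. Each local step multiplies it by $\rho^2$, and each application of $V_t$ multiplies it by the squared mean of the entries of $V_t$. It therefore stays zero, and $E\|J\widetilde{\mathbf Y}_t\|^2=\widetilde a_t$. Consequently,

$$
E\|\mathbf R_t\|^2-E\|\widetilde{\mathbf R}_t\|^2\le4s^2\widetilde a_t\le4\gamma(1-\gamma_t)\widetilde a_t=4\gamma(\widetilde a_t-a_t).\qquad∎
$$

## Appendix D: Proof of Corollary III.3

Inequality (8) concerns a single iteration, so it holds with $\alpha=\alpha_t$. Put $x=\mu\alpha_0$ and $e_t=E\|\mathbf W_t\|^2$. We have $e_0\le C$. If $e_{t-1}\le C/t$, then

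$$
e_t\le\frac{C}{(t+1)^2}\Big(\frac{(t+1-x)^2}{t}+2-(2-x)^2\Big)\le\frac{C}{t+1},
$$

because $(t+1-x)^2/t\le t+2(1-x)+(1-x)^2=t-1+(2-x)^2$. The MSE is at most $e_t$, which proves the corollary. ∎

The same argument allows the schedule $\delta_t$ to depend on the device. By entrywise convexity of the square, $E\|\mathbf w_t^{(k)}\|_2^2$ is at most a convex combination of the numbers $E\|\mathbf z_t^{(i)}\|_2^2$. Hence $e_t=\max_kE\|\mathbf w_t^{(k)}\|_2^2$ obeys the same recursion, with $\max_k\sigma_k^2$ in place of $S_1$.

## Appendix E: Proof of Theorem IV.1

The upper bound follows from (5) and (6). By (11), the supremum is at least $\frac{\alpha\sigma^2}{2\mu}\sum_k\eta_k^2$. Since $2\cdot192^2<10^5$, it suffices to construct a scalar problem with

$$
\limsup_{t\to\infty}E\widehat w_t^2\ge\frac1{192^2}\,\frac{\alpha\sigma^2}{\mu}\min\Big\{1,\frac{\alpha\ell q}{1-\gamma}\Big\}. \tag{12}
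$$

*Construction.* Put

$$
r=\Big\lfloor\min\Big\{\frac{q}{2(1-\gamma)},\,1+\frac1{4\alpha\lambda}\Big\}\Big\rfloor\ge1,\qquad m=\Big\lceil\frac{8r\ell}{\mu}\Big\rceil,\qquad h=\alpha\sigma\sqrt m .
$$

Since $\ell\ge\mu$, we have $8r\le m\le9r\ell/\mu$. Also $r\ge\frac14\min\{\frac q{1-\gamma},\frac1{\alpha\lambda}\}$ and $2\ell\ge\lambda$, so

$$
h^2\ge\frac{8\alpha^2\sigma^2r\ell}{\mu}\ge\frac{\alpha\sigma^2}{\mu}\min\Big\{1,\frac{\alpha\ell q}{1-\gamma}\Big\}. \tag{13}
$$

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(w)=\min\{1,8\max(w,0)/h\}$. Then $\varphi(w)\ge\max\{0,w-h/16\}$. Give every device the risk $F$ with $F(0)=0$ and $F'(w)=\mu w+\ell\varphi(w)$. It satisfies A1 and A2 with $w_*=0$.

Each device has $m$ samples, with losses $F(w)-\frac h\alpha(\beta-\frac1m)w$, where $\beta=1$ for one sample and $\beta=0$ for the others. The gradient variance is $\sigma^2(1-1/m)$, so A3 holds. The local step is

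$$
z_t^{(k)}=T(w_{t-1}^{(k)})+h\big(\beta_t^{(k)}-\tfrac1m\big),\qquad T(w)=\rho w-\alpha\ell\varphi(w),
$$

where the $\beta_t^{(k)}$ are independent Bernoulli variables of mean $1/m$. Here $T(0)=0$ and $0\le1-\alpha\lambda\le T'\le\rho$. Start all devices at $0$. All iterates are then bounded by $h/(\alpha\mu)$ in absolute value.

*Effect of a recent jump.* Fix $k$ and $0\le j<r\le t$. Regard $w_t^{(k)}$ as a function of the real variables $\beta$, with the masks fixed. The mixing matrix at time $i$ is nonnegative with row sums one, and its $k$th diagonal entry is at least $v_i=1-\delta_iu_i^{(k)}$. By the chain rule,

$$
hg_j\le\frac{\partial w_t^{(k)}}{\partial\beta_{t-j}^{(k)}}\le h,\qquad g_j=(1-\alpha\lambda)^j\prod_{i=t-j}^tv_i. \tag{14}
$$

Put $d_{t,j}=(1-\gamma)\sum_{i=t-j}^t\delta_i$. The $v_i$ are independent with $Ev_i\ge1-(1-\gamma)\delta_i$, so

$$
Eg_j\ge1-\alpha\lambda j-d_{t,j}\ge\tfrac34-d_{t,j}.
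$$

Let $G_j$ be the event that $\beta_{t-j}^{(k)}=1$ and $\beta_i^{(k)}=0$ for $t-j<i\le t$. These events are disjoint and have probabilities $\pi_j=\frac1m(1-\frac1m)^j\ge\frac7{8m}$.

By independence, conditioning on $G_j$ amounts to overwriting these $j+1$ variables. By (14), setting the first to one raises the mean of $w_t^{(k)}$ by at least $h(Eg_j-1/m)$. Setting each of the others to zero lowers it by at most $h/m$. Since $(j+1)/m\le1/8$,

$$
E[w_t^{(k)}\mid G_j]\ge Ew_t^{(k)}+h\big(\tfrac58-d_{t,j}\big).
$$

Using $\varphi(w)\ge\max\{0,w-h/16\}$ and averaging over devices, we obtain

$$
f_t:=\sum_k\eta_kE\varphi(w_t^{(k)})\ge\sum_{j<r}\pi_j\Big(E\widehat w_t+h\big(\tfrac9{16}-d_{t,j}\big)\Big). \tag{15}
$$

*Averaging over time.* Choose a subsequence along which the Cesàro means of the bounded sequences $E\widehat w_t$ and $f_t$ converge, say to $\bar w$ and $\bar f$. By (4), $E\widehat w_t=\rho E\widehat w_{t-1}-\alpha\ell f_{t-1}$, so

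$$
\mu\bar w+\ell\bar f=0 .
$$

The Cesàro limit of $d_{t,j}$ is $(1-\gamma)(j+1)/q\le1/2$. Hence (15) gives $\bar f\ge\Pi(\bar w+h/16)$, where

$$
\Pi=\sum_{j<r}\pi_j\ge\frac{7r}{8m}\ge\frac{\mu}{11\ell}.
$$

Combining these relations yields

$$
-\bar w\ge\frac{\ell\Pi}{\mu+\ell\Pi}\cdot\frac h{16}\ge\frac h{192}.
$$

Therefore $\limsup_tE\widehat w_t^2\ge\bar w^2\ge h^2/192^2$, and (13) gives (12). ∎
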